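\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath}
\newcommand{\ham}{\mathrm{ham}}
\newcommand{\E}{\mathrm{E}}

\begin{document}

\title{A short proof for approximate all-pairs Hamming distances
and 0-1 matrix multiplication}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\pagestyle{plain}
\maketitle

\begin{abstract}
  Kowaluk, Lingas, and Persson gave a fast randomized algorithm that,
  for $\delta\in(0,\frac12)$, approximates within the factor
  $1+\delta$ all Hamming distances between the rows of a $p\times q$
  0-1 matrix and the columns of a $q\times r$ 0-1 matrix, with high
  probability (arXiv 2025). We prove their theorem from first
  principles in about one page, with the smaller time bound
  $O((N+pr)\log N/\delta^2)$, where $N=pq+qr$. The algorithm is the
  well-known projection by random signs, and this time bound also
  follows from known analyses of it. Our contribution is a simpler
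  analysis. A single induction on the Hamming distance bounds the
  deviations in both directions, using only $\cosh x\le e^{x^2/2}$ and
  Markov's inequality. Finally, we deduce their theorem on approximate
  0-1 matrix multiplication.
\end{abstract}

\section{Introduction}

Kowaluk, Lingas, and Persson study in \cite{KLP25} how fast one can
approximate all Hamming distances between two sets of 0-1 vectors. The
exact distances can be obtained by arithmetic matrix multiplication
\cite{A18}, and it is shown in \cite{KLP25} that the two problems are
in fact equivalent. Suppose that the vectors are the rows of a
$p\times q$ matrix and the columns of a $q\times r$ matrix, and let
$N=pq+qr$. The central result of \cite{KLP25} (Theorem 2 there) says
that for $\delta\in(0,\frac12)$, with high probability, all $pr$
distances can be approximated within the factor $1+\delta$ in time
\begin{equation}\label{eq: old}
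O\bigl((\log N/\delta^2)(N\log_{1+\delta}q+pr\log\log_{1+\delta}q)\bigr).
\end{equation}
Its proof follows Kushilevitz {\em et al.} \cite{KOR00}. It builds a
random projection modulo~$2$ for every threshold $(1+\delta)^\ell$ and
locates each distance among the thresholds by binary search.

A shorter route is known. The Hamming distance between two 0-1 vectors
is their squared Euclidean distance, so one can apply the
Johnson--Lindenstrauss lemma in Achlioptas' version \cite{A03}, where
the projection matrix consists of random signs. The authors of
\cite{KLP25} take this route in their later work on clustering
\cite{KLP25b}. It removes the thresholds, but leaves all the work to
the quoted lemma, that is, to the concentration of an average of
squared sums of random signs.

The standard proofs of this concentration consist of two different
arguments. Achlioptas \cite{A03} bounds the upper tail by comparing
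all even moments with those of a Gaussian, and the lower tail by means
of the fourth moment. The simplest proof known to us is that presented
by Garivier and Pilliat \cite{GP25}; see also Matou\v{s}ek \cite{M08}.
It obtains the Gaussian comparison by integrating over an auxiliary
Gaussian variable, and again needs the fourth moment for the lower
tail. There are two common ways around these estimates. One can use
Gaussian entries \cite{IM98} (cf.\ \cite{DG03}), which calls for
real-valued random variables or their discretization. Alternatively,
one can follow Alon {\em et al.} \cite{AMS99} and apply the fourth
moment and Chebyshev's inequality to short averages, and then a
Chernoff bound to a median of such averages.

\subsection{Our contributions}

We give a complete proof of Theorem 2 of \cite{KLP25}, for the same
range of parameters, with (\ref{eq: old}) replaced by
$O((N+pr)\log N/\delta^2)$ (Theorem \ref{theo: ham}). Neither the
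algorithm nor this time bound is claimed as new, since both come with
the route through \cite{A03}. What we simplify is the proof. The two
tail arguments are replaced by one induction of a few lines, in which
no Gaussian variable, fourth moment, or median appears and no
concentration theorem is quoted. Table \ref{table: one} compares the
ingredients. We also derive the entrywise approximation of the 0-1
matrix product given in Theorem 5 of \cite{KLP25} (Theorem
\ref{theo: mm}).

\begin{table}[t]
\begin{center}
\begin{tabular}{||p{8.3cm}|c||} \hline\hline
ingredients besides Markov's inequality and a union bound & reference
\\ \hline\hline
a projection for each threshold, a gap estimate, Chernoff bounds,
binary search, sorting for the distance zero & \cite{KLP25}
\\ \hline
real Gaussian entries, stability of the Gaussian law, exponential
moments of the $\chi^2$ law & \cite{IM98}
\\ \hline
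fourth moment, Chebyshev's inequality, median of averages, Chernoff
bound & \cite{AMS99}
\\ \hline
Gaussian comparison for the upper tail, fourth moment for the lower
tail & \cite{A03,GP25}
\\ \hline
one induction using $\cosh x\le e^{x^2/2}$ & this paper
\\ \hline\hline
\end{tabular}
\vskip 0.3cm
\caption{Ways of proving the theorem on approximate all-pairs Hamming
distances.}
\label{table: one}
\end{center}
\end{table}

\subsection{Techniques}

Let $S_h$ be a sum of $h$ random signs. If we average
$e^{\lambda S_h^2}$ over the last sign only, the result is bounded by
an expression of the same kind, with $h-1$ in place of $h$ and
$\lambda+2\lambda^2$ in place of $\lambda$. This step is valid for
both signs of $\lambda$, so one induction serves both tails.

The closest earlier argument is due to Li \cite{L24}. In a more
general, adaptive setting, Li also adds one coordinate at a time and
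bounds the exponential moment of the cross term. The size of that term
depends on the current sum, which is controlled in \cite{L24} by a
stopping time and a self-normalized martingale inequality. We absorb
it into $\lambda$ instead, and need neither tool. Backward recursions
for the parameter of an exponential quadratic moment are familiar from
control theory \cite{J73}, and the bound on $\cosh$ is the one behind
the Chernoff bound for random signs \cite{AS}. The inequality that we
obtain (Lemma \ref{lem: key}) also follows from the two estimates in
Section 2.1 of \cite{GP25}, but we are not aware of an earlier proof
of it by this induction.

\subsection{Paper organization}

Section 2 fixes the notation. Section 3 contains the whole proof of
the theorem on Hamming distances, and Section 4 applies it to 0-1
matrix multiplication. Section 5 notes two extensions.

\section{Preliminaries}

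We write $[n]$ for $\{1,\dots,n\}$. Throughout, $A$ and $B$ are 0-1
matrices of sizes $p\times q$ and $q\times r$, and $N=pq+qr$. Note
that $N\ge 2$ and $2pr\le N^2$. The $i$-th row of $A$ is $A_{i*}$ and
the $j$-th column of $B$ is $B_{*j}$.

For vectors $a,b$ of equal length, $\ham(a,b)$ counts the positions
$\ell$ with $a_\ell\ne b_\ell$. As in \cite{KLP25}, a
{\em $\delta$-approximation} of a number $h\ge0$ is any number in
$[h/(1+\delta),(1+\delta)h]$. We fix an arbitrary constant
$\alpha\ge1$, and {\em with high probability} (w.h.p.) means with
probability at least $1-N^{-\alpha}$. Constants in time bounds may
depend on $\alpha$. Arithmetic operations and fair coin tosses take
unit time.

A {\em random sign} equals $1$ or $-1$, each with probability
$\frac12$. For every real $x$,
\begin{equation}\label{eq: cosh}
\cosh x=\sum_{n\ge0}\frac{x^{2n}}{(2n)!}
\le\sum_{n\ge0}\frac{x^{2n}}{2^n n!}=e^{x^2/2}.
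\end{equation}

\section{Approximate all-pairs Hamming distances via random signs}

Our analysis rests on the following lemma, in which $\lambda$ may be
positive or negative.

\begin{lemma}\label{lem: key}
  Let $S_h$ be the sum of $h\ge0$ independent random signs. For every
  real $\lambda$ with $|\lambda|h\le\frac14$,
  $$\E\,e^{\lambda S_h^2}\le e^{\lambda h+2\lambda^2h^2}.$$
\end{lemma}
\begin{proof}
  We use induction on $h$. For $h=0$, both sides equal $1$. Let
  $h\ge1$ and set $\mu=\lambda+2\lambda^2$. Given $S_{h-1}=s$, the
  average of $e^{\lambda S_h^2}$ over the last sign is
  $$\tfrac12\bigl(e^{\lambda(s+1)^2}+e^{\lambda(s-1)^2}\bigr)
  =e^{\lambda+\lambda s^2}\cosh(2\lambda s)\le e^{\lambda+\mu s^2}$$
  by (\ref{eq: cosh}). Since $2|\lambda|(h-1)\le\frac12$, we have
  $|\mu|(h-1)\le|\lambda|(h-\frac12)\le\frac14$. Hence, the induction
  hypothesis applies to $h-1$ and $\mu$, and
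  \begin{align*}
  \ln\E\,e^{\lambda S_h^2}
  &\le\lambda+\mu(h-1)+2\mu^2(h-1)^2\\
  &\le\lambda h+2\lambda^2\bigl(h-1+(h-\tfrac12)^2\bigr)
  =\lambda h+2\lambda^2\bigl(h^2-\tfrac34\bigr).
  \end{align*}
  \qed
\end{proof}

The procedure below is the sign projection of \cite{A03,AMS99}.

\bigskip
\noindent
{\bf procedure} $SIGNHAM(A,B,\delta)$
\par\noindent
{\em Input}: The 0-1 matrices $A$, $B$ and a real
$\delta\in(0,\frac12)$.
\par\noindent
{\em Output}: A $p\times r$ matrix $W$ of estimates of the distances
$\ham(A_{i*},B_{*j})$.
\begin{enumerate}
\item Set $k$ to $\lceil 32(\alpha+2)\ln N/\delta^2\rceil$ and draw a
  $k\times q$ matrix $F$ of independent random signs.
\item Compute $x_i=FA_{i*}^{\top}$ for $i\in[p]$ and $y_j=FB_{*j}$ for
  $j\in[r]$.
\item For $i\in[p]$ and $j\in[r]$, set $W_{ij}$ to
  $\|x_i-y_j\|_2^2/k$.
\end{enumerate}

\begin{lemma}\label{lem: pair}
  For each $i\in[p]$ and $j\in[r]$, the probability that $W_{ij}$ is
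  not a $\delta$-approximation of $h=\ham(A_{i*},B_{*j})$ is at most
  $2e^{-k\delta^2/32}$.
\end{lemma}
\begin{proof}
  If $h=0$ then $W_{ij}=0$, so let $h\ge1$. The vector
  $A_{i*}^{\top}-B_{*j}$ has $h$ entries equal to $\pm1$ and zeros
  elsewhere. Thus, the $k$ coordinates of $x_i-y_j$ are independent
  copies of $S_h$, and $kW_{ij}$ is the sum of their squares. For
  $\lambda=\pm\delta/(8h)$, Lemma \ref{lem: key} gives
  $$\E\,e^{\lambda k(W_{ij}-h)}\le e^{2k\lambda^2h^2}=e^{k\delta^2/32}.$$
  If $|W_{ij}-h|\ge\delta h/2$ then
  $\lambda k(W_{ij}-h)\ge k\delta^2/16$ for one of the two values
  of~$\lambda$. By Markov's inequality, this has probability at most
  $e^{-k\delta^2/32}$ for each of them. If $|W_{ij}-h|<\delta h/2$
  then $W_{ij}$ is a $\delta$-approximation of $h$, as
  $1-\delta/2\ge1/(1+\delta)$.
  \qed
\end{proof}

\begin{theorem}\label{theo: ham}
  For any 0-1 matrices $A$, $B$ of sizes $p\times q$, $q\times r$ and
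  any $\delta\in(0,\frac12)$, one can compute in
  $O((N+pr)\log N/\delta^2)$ time numbers $W_{ij}$ that w.h.p.\ are
  $\delta$-approximations of $\ham(A_{i*},B_{*j})$ simultaneously for
  all $i\in[p]$ and $j\in[r]$.
\end{theorem}
\begin{proof}
  The three steps of $SIGNHAM(A,B,\delta)$ take $O(kq)$, $O(kN)$, and
  $O(kpr)$ time, respectively. By Lemma \ref{lem: pair}, some pair
  fails with probability at most
  $2pr\,e^{-k\delta^2/32}\le N^2N^{-\alpha-2}=N^{-\alpha}$.
  \qed
\end{proof}

For $q\ge2$, both $\log_{1+\delta}q$ and $\log\log_{1+\delta}q$ are
bounded below by a positive constant, so our time bound is within
(\ref{eq: old}). Hence, Theorem \ref{theo: ham} implies Theorem 2 of
\cite{KLP25}.

\begin{remark}
  Words of $O(\log N)$ bits suffice. If $k\ge q$, the exact distances
  can be computed directly in $O(pqr)=O(kpr)$ time. Otherwise, apart
  from the final division by $k$, Steps 2 and 3 only involve integers
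  of absolute value at most $q^3$.
\end{remark}

\section{Approximate 0-1 matrix multiplication}

The passage from distances to inner products is that of \cite{KLP25},
and we include it for completeness. Let $C=AB$, and let $v^1$ denote
the number of ones in a 0-1 vector $v$. Summing the identity
$2ab=a+b-|a-b|$, valid for $a,b\in\{0,1\}$, over the coordinates gives
\begin{equation}\label{eq: red}
2C_{ij}=A_{i*}^1+B_{*j}^1-\ham(A_{i*},B_{*j}).
\end{equation}

\begin{theorem}\label{theo: mm}
  For any 0-1 matrices $A$, $B$ of sizes $p\times q$, $q\times r$ and
  any $\epsilon\in(0,1]$, one can compute in
  $O((N+pr)\log N/\epsilon^2)$ time a matrix $C'$ such that w.h.p.,
  for all $i\in[p]$ and $j\in[r]$,
  $$|C'_{ij}-C_{ij}|\le
  \epsilon\min\{\ham(A_{i*},B_{*j}),\ q-\ham(A_{i*},B_{*j})\}.$$
\end{theorem}
\begin{proof}
  Let $\delta=\epsilon/3$, and let $\bar B$ have the entries
  $1-B_{\ell j}$. Apply Theorem \ref{theo: ham}, with $\alpha+1$ in
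  place of $\alpha$, to $A,B$ and to $A,\bar B$. W.h.p., for every
  pair $i,j$ we obtain $\delta$-approximations $w$ of
  $h=\ham(A_{i*},B_{*j})$ and $w'$ of $q-h$. Set $H=w$ if $w\le w'$
  and $H=q-w'$ otherwise, and let $C'_{ij}=(A_{i*}^1+B_{*j}^1-H)/2$.
  This takes $O(N+pr)$ additional time.

  If $w\le w'$ then $|H-h|\le\delta h$ and
  $h\le(1+\delta)w'\le(1+\delta)^2(q-h)\le2(q-h)$. Symmetrically, if
  $w>w'$ then $|H-h|\le\delta(q-h)$ and $q-h\le2h$. In both cases
  $|H-h|\le2\delta\min\{h,q-h\}$, and (\ref{eq: red}) completes the
  proof.
  \qed
\end{proof}

For any constant $\epsilon>1$, the matrix computed for $\epsilon=1$
meets the required error bound in the same asymptotic time.

\section{Final remarks}

Theorem \ref{theo: ham} extends to matrices over an alphabet $\Sigma$
of $O(1)$ size by the usual encoding. Replacing each symbol by its
indicator vector in $\{0,1\}^{|\Sigma|}$ multiplies $q$ by $|\Sigma|$
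and exactly doubles every Hamming distance.

Lemma \ref{lem: key} also holds for a weighted sum
$z_1\sigma_1+\dots+z_m\sigma_m$ of independent random signs
$\sigma_\ell$, with real weights and $h=z_1^2+\dots+z_m^2$. Use
induction on $m$, with $y=z_m^2$ and $\mu=\lambda+2\lambda^2y$. The
average over $\sigma_m$ is at most $e^{\lambda y+\mu s^2}$, we have
$|\mu|(h-y)\le|\lambda|(h-\frac y2)\le\frac14$, and the last line of
the proof becomes
$$\lambda h+2\lambda^2\bigl(y(h-y)+(h-\tfrac y2)^2\bigr)
=\lambda h+2\lambda^2\bigl(h^2-\tfrac34y^2\bigr).$$
Lemma \ref{lem: pair} then holds for squared Euclidean distances
between real vectors. Thus, the same induction proves the
Johnson--Lindenstrauss lemma for sign matrices, though with a larger
constant in the target dimension than that in \cite{A03,GP25}.

\end{document}
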